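# WHEN IS A DECONVOLUTING KERNEL ESTIMATOR A DENSITY?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Deconvoluting kernel estimators can take negative values, a defect usually repaired after the bandwidth has been chosen. We study the bandwidth at which negative values first appear as smoothing is reduced. With one fixed kernel, stopping there gives an $L_1$-consistent estimator for every target density and every error density with a nonvanishing characteristic function, provided both have finite fourth moments. For standard normal errors and a target with a finite eighth moment, the probability of a negative value at a bandwidth $\lambda\to0$ is $\exp\{-n\exp(-\lambda^{-2})\}+o(1)$. If the target is also square integrable, the stopping bandwidth asymptotically minimizes the integrated squared error. For double-exponential and related errors we use a stable kernel, and assume that the target is twice continuously differentiable and positive exactly on a bounded interval. The stopping bandwidth is then found to first order, and it gives the best uniform rate available with that kernel.

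*Key Words and Phrases:* Bandwidth selection, Deconvolution, Density estimation, Gumbel distribution, Measurement error, Range preservation.

*AMS subject classifications.* Primary 62G07; secondary 62G20, 60F05.

*Abbreviated title:* Nonnegative Deconvolution.

## 1. INTRODUCTION

### 1.1 The negativity problem

Suppose that $X_1,\dots,X_n$ are independent copies of $X=U+Z$, where $U$ has an unknown density $g$ and $Z$ is an independent error with known density $h$. Write $f=g*h$. Stefanski and Carroll (1990) estimate $g$ by deconvolving a kernel estimator of $f$. They point out that the result need not be nonnegative, and in their application they renormalize its positive part.

Such repairs are studied by Gajek (1986), Hall and Murison (1993) and Glad, Hjort and Ushakov (2003). Choosing the bandwidth is treated as a separate problem, solved by estimating a risk or by penalization; see Delaigle and Gijbels (2004), Comte, Rozenholc and Taupin (2006) and Kent (2024).

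We ask at what bandwidth the estimator stops being a density, and whether that bandwidth is a good one. The question is peculiar to deconvolution, since without measurement error a nonnegative kernel gives a density at every bandwidth. With measurement error the mean of the estimator is still nonnegative, so any negative value is caused by noise. It turns out that the first one appears while the noise is still negligible. The defect can therefore be used to select the bandwidth, without a risk estimate, pilot estimator or penalty, and the selected estimator needs no repair.

Section 2 proves this for every error density with a nonvanishing characteristic function, when $U$ and $Z$ have finite fourth moments. The exponent four cannot be lowered for $U$. Section 3 treats normal errors when $EU^8<\infty$. The stopping bandwidth then has a Gumbel limit that does not involve $g$, and it is asymptotically optimal if $g$ is square integrable. Section 4 treats errors whose characteristic function is the reciprocal of a polynomial, for a stable kernel and a smooth $g$ supported on a bounded interval. All results are asymptotic, with $g$ fixed.

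We know of no earlier study of this rule. Closest in spirit is the critical bandwidth of Silverman (1981), at which an ordinary kernel estimator acquires an extra mode. Devroye (1989) obtained $L_1$-consistent deconvolution without moment conditions, using deterministic smoothing parameters and a corrected estimator. Butucea and Matias (2005) estimate an unknown error scale from the point at which a deconvolved empirical characteristic function exceeds one in modulus. A similar crossing arises here as a consequence of negativity.

### 1.2 The estimator

Let $\phi_q(t)=\int e^{itx}q(x)dx$, let $\hat\phi$ be the empirical characteristic function, and assume throughout that $\phi_h$ has no real zeros. For an even density $K$ put $K_\lambda(x)=\lambda^{-1}K(x/\lambda)$. We always write $T=1/\lambda$. The deconvoluting kernel estimator is

$$\hat g_\lambda(x)=n^{-1}\sum_{j=1}^nk_\lambda(x-X_j),\qquad k_\lambda(u)=(2\pi)^{-1}\int e^{-itu}\{\phi_K(\lambda t)/\phi_h(t)\}dt. \tag{1.1}$$

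Its mean is $K_\lambda*g$. The noise $\xi_\lambda=\hat g_\lambda-K_\lambda*g$ has transform $\phi_K(\lambda t)D(t)/\phi_h(t)$, where $D=\hat\phi-\phi_f$. For our kernels $\phi_K$ is nonnegative and nonincreasing in $|t|$. Hence, with $V(\lambda)=\|k_\lambda\|_2^2$,

$$\|\xi_\lambda\|_2\ \text{ is nonincreasing in }\lambda,\qquad E\|\xi_\lambda\|_2^2\le V(\lambda)/n. \tag{1.2}$$

The rule is to reduce the bandwidth until the estimator is about to become negative:

$$\hat\lambda=\inf\{\lambda\in(0,1]:\ \hat g_\mu(x)\ge0\ \text{ for all real }x\text{ and all }\mu\in[\lambda,1]\}. \tag{1.3}$$

Set $\hat\lambda=1$ if there is no such $\lambda$, and write $\hat g=\hat g_{\hat\lambda}$. Any other fixed starting value would give the same results.

In all cases below $\hat g_\lambda$ is integrable with integral one. Also $\hat\lambda>0$. Otherwise $|\phi_K(\lambda t)\hat\phi(t)/\phi_h(t)|\le1$ for all small $\lambda$, so that $|\hat\phi|\le|\phi_h|$, although $\hat\phi$ is almost periodic and $\phi_h$ vanishes at infinity. By continuity in $\lambda$, $\hat g$ is a density whenever $\hat g_1\ge0$.

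The tails of the kernel matter. With a normal kernel and $h(x)=\frac12e^{-|x|}$ we have $k_\lambda(u)=(1+\lambda^{-2}-\lambda^{-4}u^2)K_\lambda(u)$, so $\hat g_\lambda$ is negative far out for every sample and every bandwidth. In Sections 2 and 3 we use the kernel of Bohman (1960),

$$K(x)=\frac{2\pi(1+\cos x)}{(x^2-\pi^2)^2},\qquad \phi_K(t)=(1-|t|)\cos\pi t+\pi^{-1}\sin\pi|t|\quad(|t|\le1), \tag{1.4}$$

with $\phi_K=0$ elsewhere. Its variance, $\pi^2$, is the least possible for a characteristic function supported in $[-1,1]$. Two of its properties drive the analysis.

First, $\phi_K'(t)=-\pi(1-t)\sin\pi t$ on $[0,1]$. Thus $\phi_K$ is twice continuously differentiable, and $\phi_K'''$ jumps by $4\pi^2$ at $0$ and by $2\pi^2$ at $\pm1$. Suppose that $q$ has four continuous derivatives and $q(-t)=\overline{q(t)}$, and put $p(t)=\phi_K(\lambda t)q(t)$. Four integrations by parts give

$$\frac{x^4}{2\pi}\int e^{-itx}p(t)dt=2\pi\lambda^3\big[q(0)+\operatorname{Re}\{e^{-iTx}q(T)\}\big]+\frac1{2\pi}\int_{-T}^Te^{-itx}p^{(4)}(t)dt, \tag{1.5}$$

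where $p^{(4)}$ is the piecewise derivative. The last term tends to zero as $|x|\to\infty$. If $EZ^4<\infty$ we may take $q=\hat\phi/\phi_h$, and we find that

$$\hat g_\lambda\ge0\quad\text{implies}\quad|\hat\phi(T)|\le|\phi_h(T)|. \tag{1.6}$$

Second, the mean of the estimator inherits the tails of $K$. Restricting the convolution to $|u|\le R$ in (1.4) shows that, for $\lambda\le1$,

$$K_\lambda*g(x)\ge\frac{2\pi\lambda^3c_R(T)}{(|x|+R+\pi)^4},\qquad c_R(T)=\int_{-R}^Rg(u)du-\Big|\int_{-R}^Re^{iTu}g(u)du\Big|. \tag{1.7}$$

If $P(|U|\le R)>0$, then $c_R$ is positive and continuous on $[1,\infty)$ and tends to $P(|U|\le R)$.

Below, $c$ and $C$ denote positive constants whose values may change.

## 2. ASYMPTOTIC RESULTS

In this section nothing is assumed about the smoothness of $g$ or $h$, or about the rate at which $\phi_h$ decays. We use the following form of the Littlewood–Offord inequality (Kleitman, 1970; Bollobás, 1986, Chapter 4). If $v_1,\dots,v_l$ have norm at least $b$ in a normed space and $\epsilon_1,\dots,\epsilon_l$ are independent random signs, then for every vector $\theta$

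$$P\Big(\Big\|\theta+\sum\epsilon_iv_i\Big\|<b\Big)\le2^{-l}\binom{l}{\lfloor l/2\rfloor}\le l^{-1/2}. \tag{2.1}$$

**THEOREM 2.1.** Let $K$ be the kernel (1.4), let $\phi_h$ have no real zeros, and suppose that $EU^4$ and $EZ^4$ are finite. Then almost surely $\hat\lambda\to0$ and $\hat g$ is a probability density for all large $n$. Moreover $\|\hat g-g\|_1\to0$ in probability. If $g$ is square integrable, then also $\|\hat g-g\|_2\to0$ in probability.

PROOF. Fix $\lambda_0\in(0,1)$. By (1.5) with $q=D/\phi_h$,

$$\sup_{\lambda_0\le\lambda\le1}\ \sup_x\,(1+x^4)|\xi_\lambda(x)|\le C\max_{j\le4}\sup_{|t|\le1/\lambda_0}|D^{(j)}(t)|.$$

The right side tends to zero almost surely, by the uniform strong law and $EX^4<\infty$. Comparison with (1.7) shows that $\hat\lambda\le\lambda_0$ for all large $n$. This proves the first assertion.

It remains to show that the rule stops in time. The function $V$ is continuous and nonincreasing, and $\lambda V(\lambda)\to\infty$ as $\lambda\to0$ because $\phi_h$ vanishes at infinity. Fix $\epsilon>0$ and, for large $n$, choose $\lambda_n$ with $V(\lambda_n)=\epsilon n$. Then $\lambda_n\to0$ and $n\lambda_n\to\infty$. We claim that

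$$P(\hat g_{\lambda_n}\ge0)\to0. \tag{2.2}$$

The idea is that the observations coming from a tail of $g$ of probability $p$ create noise of total mass about $\sqrt p$ in that tail. A consistent nonnegative estimator has room there only for mass about $p$.

Put $k=k_{\lambda_n}/\|k_{\lambda_n}\|_2$, so that $\hat g_{\lambda_n}(x)=(\epsilon/n)^{1/2}\sum k(x-X_j)$. Since $\phi_k$ is supported in $[-1/\lambda_n,1/\lambda_n]$, the Cauchy–Schwarz inequality gives $\|k\|_\infty^2\le(\pi\lambda_n)^{-1}=o(n)$.

Choose $M$ with $P\{h(Z)\le M\}\ge1/2$. Let $Z'$ have the conditional law of $Z$ given this event, and let $N$ be independent with density $k^2$. One of $P(Z'+N\ge0)$ and $P(Z'+N\le0)$ is at least $1/2$. By passing to subsequences and reflecting, we may assume that it is always the first.

Fix an integer $m\ge1$ and $p\in(0,1)$, and take a half-line $A=(u,\infty)$ with $P(U\in A)=p$. Call an index $j$ marked if $U_j\in A$ and $h(Z_j)\le M$. Given the marks, the marked observations are independent with a common density $f_1\le2M$. By the choice of direction, $\int_Af_1*k^2\ge1/2$. Also $\|f_1*k\|_2\to0$, because $\int|\phi_k|^2=2\pi$, $\phi_k\to0$ uniformly on bounded sets, and $\phi_{f_1}$ vanishes at infinity.

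Let $Y(x)=k(x-X')-k(x-X'')$, where $X'$ and $X''$ are independent with density $f_1$. Write $\|\cdot\|_{j,A}$ for the $L_j(A)$ norm. For large $n$,

$$\|Y\|_2\le2,\qquad EY^2(x)\le4M,\qquad E\|Y\|_2^2\le2,\qquad E\|Y\|_{2,A}^2\ge1/2.$$

Let $S$ be the sum of $r=\lfloor np/(3m)\rfloor$ independent copies of $Y$. These are symmetric, so for large $n$

$$E\|S\|_{2,A}^2\ge r/2,\qquad E\|S\|_2^4\le48r^2,\qquad E\|S\|_4^4\le16r\|k\|_\infty^2+24Mr^2\le25Mr^2.$$

The Paley–Zygmund inequality gives $P(\|S\|_{2,A}^2\ge r/4)\ge1/768$. Combine this with Markov's inequality for $\|S\|_4^4$ and Hölder's inequality $\|S\|_{2,A}^3\le\|S\|_{1,A}\|S\|_4^2$. The result is

$$P(\|S\|_{1,A}\ge c_0\sqrt r)\ge c_0, \tag{2.3}$$

where $c_0>0$ depends only on $M$.

Now let $S_1,\dots,S_m$ be independent copies of $S$. Attaching random signs does not change their joint law. By (2.3), the number of them with norm at least $c_0\sqrt r$ dominates a binomial $(m,c_0)$ variable. Hence (2.1) gives

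$$P(\|S_1+\dots+S_m\|_{1,A}<c_0\sqrt r)\le\delta_m,$$

where $\delta_m$ depends only on $m$ and $c_0$, and $\delta_m\to0$ as $m\to\infty$.

With probability tending to one there are at least $mr$ marked indices. Condition on the marks and on all observations except the first $mr$ marked ones. The difference between two conditionally independent copies of $\hat g_{\lambda_n}$ is then distributed as $(\epsilon/n)^{1/2}(S_1+\dots+S_m)$. Therefore

$$P\big\{\|\hat g_{\lambda_n}\|_{1,A}<\tfrac12c_0(\epsilon r/n)^{1/2}\big\}\le\delta_m^{1/2}+o(1). \tag{2.4}$$

On the other hand, almost surely the transform of $\hat g_{\lambda_n}$ converges pointwise to $\phi_g$. By Lévy's continuity theorem, $\|\hat g_{\lambda_n}\|_{1,A}\to p$ along any subsequence on which $\hat g_{\lambda_n}\ge0$. Given $m$, choose $p$ so small that $\frac12c_0\{\epsilon p/(3m)\}^{1/2}>2p$. Then (2.4) shows that $\limsup P(\hat g_{\lambda_n}\ge0)\le\delta_m^{1/2}$. Since $m$ is arbitrary, (2.2) follows.

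Thus $P(\hat\lambda>\lambda_n)\to1$, and (1.2) gives $\limsup P(\|\xi_{\hat\lambda}\|_2^2>\delta)\le\epsilon/\delta$ for every $\delta>0$. As $\epsilon$ is arbitrary, $\|\xi_{\hat\lambda}\|_2\to0$ in probability. This and $\hat\lambda\to0$ prove the $L_2$ assertion. Finally, when $\hat g$ is a density,

$$\tfrac12\|\hat g-g\|_1=\int(g-\hat g)_+\le\|K_{\hat\lambda}*g-g\|_1+P(|U|>R)+(2R)^{1/2}\|\xi_{\hat\lambda}\|_2$$

for every $R$, which proves the $L_1$ assertion. ••

The exponent in the moment condition on $U$ is sharp. Suppose that $EZ^4<\infty$ but $P(U>x)\sim cx^{-\kappa}$ with $0<\kappa<4$, and fix any $\lambda$. Taking $q=1/\phi_h$ in (1.5) shows that $k_\lambda(u)=O(u^{-4})$. It also shows that $k_\lambda$ takes a negative value, since $|\phi_h(T)|<1$. The gap between the two largest observations has exact order $n^{1/\kappa}$ in probability. Near the largest observation the others therefore contribute $O_P(n^{-4/\kappa})=o_P(n^{-1})$ to (1.1), while the largest itself contributes $-c/n$ at a suitable point. Hence $P(\hat g_\lambda\ge0)\to0$, and the rule never leaves its starting value, with probability tending to one.

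## 3. NORMAL MEASUREMENT ERROR

Let $h$ be standard normal; other variances follow by rescaling. We show that the necessary condition (1.6) is then asymptotically sufficient. That the noise is governed by $\hat\phi$ at the single frequency $T$ was observed by van Es and Uh (2005) and, for suprema over a bounded interval, by van Es and Gugushvili (2008). Here we need a version that holds on the whole line, relative to the tails in (1.7).

**THEOREM 3.1.** Let $h$ be standard normal, let $K$ be the kernel (1.4), and suppose that $EU^8<\infty$. For every sequence $\lambda_n\to0$,

$$P\{\hat g_{\lambda_n}(x)<0\text{ for some }x\}=\exp\{-n\exp(-\lambda_n^{-2})\}+o(1), \tag{3.1}$$

and the same expression holds for $P(\hat\lambda>\lambda_n)$. In particular, for every real $y$,

$$P(\hat\lambda^{-2}-\log n\le y)\to\exp(-e^{-y}). \tag{3.2}$$

PROOF. Put

$$\Delta(t)=\sum_{j=0}^4|D^{(j)}(t)|,\qquad J(T)=\int_0^T(1+T-t)^{11}e^{t^2/2}\Delta(t)dt.$$

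The function $J$ is nondecreasing. Since $E|D^{(j)}(t)|^2\le EX^{2j}/n$, we have $EJ(T)\le Cn^{-1/2}e^{T^2/2}/T$ for $T\ge1$. We first show that for all $T\ge1$ and all $x$,

$$|\xi_\lambda(x)|\le\frac{2\pi\lambda^3}{(x^2+T^2)^2}\big\{e^{T^2/2}|D(T)|+CJ(T)\big\}. \tag{3.3}$$

Let $\chi$ be smooth and even, equal to zero on $[-\frac12,\frac12]$ and to one outside $(-\frac34,\frac34)$. Split the transform of $\xi_\lambda$ by the factors $1-\chi(\lambda t)$ and $\chi(\lambda t)$.

The first part has a continuous third derivative, because $D(0)=0$. After four integrations by parts, its contribution to $\xi_\lambda(x)$ is at most

$$\frac{CT^4}{1+x^4}\int_0^{3T/4}e^{t^2/2}\Delta(t)dt\le\frac{CT^{-7}J(T)}{1+x^4}\le\frac{C\lambda^3J(T)}{(x^2+T^2)^2}.$$

In the second part substitute $t=T-s$. Its contribution is

$$\pi^{-1}\operatorname{Re}\Big\{e^{T^2/2-iTx}\int_0^{T/2}e^{-zs}m(s)ds\Big\},$$

where $z=T-ix$ and $m(s)=(\chi\phi_K)(1-\lambda s)e^{s^2/2}D(T-s)$. The function $m$ and its derivatives vanish at $T/2$. At zero we have $m=m'=m''=0$ and $m'''=2\pi^2\lambda^3D(T)$. The integral therefore equals

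$$z^{-4}\Big\{2\pi^2\lambda^3D(T)+\int_0^{T/2}e^{-zs}m^{(4)}(s)ds\Big\}.$$

Because $\phi_K$ vanishes to third order at one, $|m^{(4)}(s)|\le C\lambda^3(1+s)^7e^{s^2/2}\Delta(T-s)$. This proves (3.3).

Next fix $\eta>0$. Take $R$ large in (1.7), and note that $(|x|+R+\pi)^2\le(x^2+T^2)\{1+(R+\pi)^2/T^2\}$. It follows that there is a $T^*>1$ such that

$$K_\lambda*g(x)\ge(1-\eta)\frac{2\pi\lambda^3}{(x^2+T^2)^2}\qquad\text{for all }x\text{ and all }T\ge T^*. \tag{3.4}$$

Let $T_n=1/\lambda_n$, $W_n=\sqrt nD(T_n)$ and $b_n=n^{-1/2}e^{T_n^2/2}$. For $T\le T_n$,

$$e^{T^2/2}|D(T)|\le e^{T_n^2/2}|D(T_n)|+\int_T^{T_n}e^{t^2/2}|D'(t)|dt.$$

Hence the expression in braces in (3.3) is at most $b_n(|W_n|+\rho_n)$ for all $1\le T\le T_n$, where $\rho_n=(C+1)J(T_n)/b_n\to0$ in probability. From (3.3), (3.4) and (1.6) we obtain, for large $n$,

$$\{\hat\lambda\le1/T^*,\ b_n(|W_n|+\rho_n)<1-\eta\}\subset\{\hat\lambda\le\lambda_n\}\subset\{\hat g_{\lambda_n}\ge0\}\subset\{b_n|W_n|\le1+|\phi_g(T_n)|\}.$$

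Here $P(\hat\lambda\le1/T^*)\to1$ by Theorem 2.1, and $\phi_g(T_n)\to0$. Since $\phi_f(T_n)$ and $\phi_f(2T_n)$ tend to zero, the central limit theorem shows that $|W_n|^2$ converges in law to a standard exponential variable. Pass to a subsequence on which $b_n$ converges in $[0,\infty]$, and then let $\eta\to0$. Both middle events are seen to have probability $1-\exp(-b_n^{-2})+o(1)$. This proves the first two assertions, and (3.2) follows on taking $\lambda_n^{-2}=\log n+y$. ••

At $\lambda=(\log n)^{-1/2}$, for example, the estimator is a density with limiting probability $1-e^{-1}$, whatever the shape of $g$.

We now compare $\hat\lambda$ with the best bandwidth for the observed sample. Write $ISE(\lambda)=\|\hat g_\lambda-g\|_2^2$.

**THEOREM 3.2.** Under the assumptions of Theorem 3.1, if $g$ is square integrable then

$$ISE(\hat\lambda)\Big/\inf_{\lambda>0}ISE(\lambda)\to1\quad\text{in probability}.$$

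If $g$ has a square integrable second derivative, then $(\log n)^2ISE(\hat\lambda)\to(\pi^4/4)\int(g'')^2$ in probability.

PROOF. The integrated squared bias

$$B(\lambda)=(2\pi)^{-1}\int\{1-\phi_K(\lambda t)\}^2|\phi_g(t)|^2dt$$

is nondecreasing. On $(0,\infty)$ the function $-\phi_K'(t)/t$ is nonincreasing, and hence so is $\{1-\phi_K(t)\}/t^2$. Thus $B(\lambda)/\lambda^4$ is nonincreasing. By monotone convergence it tends to $(\pi^4/4)\int(g'')^2$ as $\lambda\to0$ when $g''$ is square integrable.

Put $T_0=(\log n)^{1/2}$ and $B_0=B(1/T_0)$. The two monotonicity properties show that $B_0\ge cT_0^{-4}$, and that $B(\lambda)/B_0\to1$ whenever $\lambda T_0\to1$.

Since $\phi_K(t)\le C(1-|t|)_+^3$, we have $V(1/T)\le Ce^{T^2}T^{-13}$. By (3.2), $\hat\lambda T_0\to1$ in probability, and $\hat\lambda^{-2}\le\log n+\log\log n$ with probability tending to one. So (1.2) gives $\|\xi_{\hat\lambda}\|_2^2=O_P(T_0^{-11})$, and therefore

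$$ISE(\hat\lambda)=B_0\{1+o_P(1)\}. \tag{3.5}$$

It remains to show that $\inf ISE\ge B_0\{1-o_P(1)\}$. Let $w=T_0^{-1/2}$ and $T_1=T_0+w$.

Consider first $T\ge T_1$. On the middle third of $[T_0,T_1]$,

$$\phi_K(t/T_1)\,e^{t^2/2}|D(t)|\ge c(w/T_1)^3e^{T_0w/3}\Big\{\sqrt n|D(T_0)|-\sqrt n\int_{T_0}^{T_1}|D'|\Big\}_+.$$

The expression in braces converges in law to a positive variable. Hence $\|\xi_{1/T_1}\|_2\to\infty$ in probability. By (1.2) and $B\le\|g\|_2^2$, the infimum of $ISE$ over $T\ge T_1$ tends to infinity in probability.

For $T\le T_1$, omit the band $I=\{T_0<|t|\le T_1\}$ from Parseval's identity. This gives

$$\{2\pi\,ISE(\lambda)\}^{1/2}\ge\Big\{2\pi B(1/T_1)-\int_I|\phi_g|^2\Big\}_+^{1/2}-\Big\{\int_{-T_0}^{T_0}\phi_K^2(t/T_1)e^{t^2}|D(t)|^2dt\Big\}^{1/2}.$$

The last integral has expectation $O(T_0^{-7})=o(B_0)$.

To bound the integral over $I$, let $d=T_0^{-1/4}$. On $[T_0,T_0+d]$ the function $\phi_g$ is within $Cd^8$ of a polynomial of degree seven, since $EU^8<\infty$. Equivalence of norms on such polynomials gives

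$$\sup_I|\phi_g|^2\le Cd^{-1}\int_{T_0}^{T_0+d}|\phi_g|^2+Cd^{16}\le Cd^{-1}B_0+Cd^{16}.$$

Thus $\int_I|\phi_g|^2=O(T_0^{-1/4}B_0+T_0^{-9/2})=o(B_0)$. Since $B(1/T_1)/B_0\to1$, the proof is complete. ••

Stefanski and Carroll (1990, Theorem 3.1) showed that with a nonnegative kernel the mean integrated squared error cannot fall faster than $(\log n)^{-2}$. Theorem 3.2 shows that for smooth $g$ this order is reached, in probability, by an estimator that is already a density.

Bias dominates in this problem, as in Butucea and Tsybakov (2008), and the deterministic bandwidth $(\log n)^{-1/2}$ is also asymptotically optimal. What the theorem adds is that nonnegativity costs nothing asymptotically, and that it locates an optimal bandwidth by itself. We have not determined whether the eighth moment is necessary.

## 4. A PROCEDURE FOR DOUBLE-EXPONENTIAL AND RELATED ERRORS

Suppose now that

$$1/\phi_h(t)=\sum_{j=0}^\alpha q_j(-it)^j,\qquad\alpha\ge1,\quad q_\alpha\ne0. \tag{4.1}$$

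This covers the double-exponential density, gamma densities of integer shape, and their convolutions. The $q_j$ are real and $q_0=1$. By partial fractions, $h$ is bounded and has exponentially small tails and unbounded support.

For these errors the best bandwidth balances noise against bias. Where $g$ vanishes, the mean of the estimator is its bias, so a negative value occurs there exactly when the noise overcomes the bias. This suggests using a kernel whose bias has the same order inside and outside the support of $g$. The symmetric stable kernels have this property:

$$\phi_K(t)=\exp(-|t|^a),\qquad0<a<2. \tag{4.2}$$

It is standard (Zolotarev, 1986) that $K(y)$ lies between two positive multiples of $(1+|y|)^{-1-a}$, and that $|K^{(j)}(y)|\le C_j(1+|y|)^{-j}K(y)$. Since $k_\lambda=\sum q_jK_\lambda^{(j)}$, there is an $R_0$ such that $k_\lambda(u)>0$ whenever $|u|\ge R_0$, for every $\lambda$.

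Furthermore $\hat g_\lambda*K_\mu=\hat g_\nu$ and $\xi_\lambda*K_\mu=\xi_\nu$, where $\nu^a=\lambda^a+\mu^a$. Hence $\|\xi_\lambda\|_\infty$ is nonincreasing in $\lambda$, and nonnegativity at one bandwidth persists at all larger ones. For $\lambda<1$ the events $\{\hat\lambda\le\lambda\}$ and $\{\hat g_\lambda\ge0\}$ therefore coincide.

Assume that $g$ is twice continuously differentiable on the line and that $\{g>0\}$ is a bounded interval. The generator of the stable semigroup is

$$\mathcal Lg(x)=\frac{\Gamma(1+a)\sin(\pi a/2)}{2\pi}\int\frac{g(x+u)+g(x-u)-2g(x)}{|u|^{1+a}}du.$$

Uniformly in $x$ as $\lambda\to0$,

$$K_\lambda*g=g+\lambda^a\{\mathcal Lg+o(1)\}, \tag{4.3}$$

and $\|K_\lambda*g-g\|_\infty\le\lambda^a\|\mathcal Lg\|_\infty$ for every $\lambda$. The function $\mathcal Lg$ is continuous, and it is positive wherever $g=0$. Define

$$\gamma=\max_{x:\,g(x)=0}\frac{\sqrt{f(x)}}{\mathcal Lg(x)},\qquad v=\frac{q_\alpha^2}{2\pi}\int t^{2\alpha}e^{-2|t|^a}dt,\qquad\beta=2a+2\alpha+1.$$

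The maximum is attained and is positive, because $f$ is continuous and has exponentially small tails and unbounded support.

**THEOREM 4.1.** Assume (4.1) and (4.2). Let $g$ be twice continuously differentiable on the line, with $\{g>0\}$ a bounded interval, and put

$$\lambda_n=\Big(\frac{2v\gamma^2\log n}{\beta n}\Big)^{1/\beta}.$$

Then $\hat\lambda/\lambda_n\to1$ in probability, and both $\|\hat g-g\|_\infty$ and $\|\hat g-g\|_2$ are $O_P(\lambda_n^a)$. Moreover, for some $c>0$,

$$P\Big(\inf_{\lambda>0}\|\hat g_\lambda-g\|_\infty\ge c\lambda_n^a\Big)\to1.$$

PROOF. Fix $b>0$, take $\lambda=b\lambda_n$, and put $s^2=2v\log(1/\lambda)/(n\lambda^{2\alpha+1})$. Then $s/\lambda^a\to\theta/\gamma$, where $\theta=b^{-\beta/2}$. Two estimates are proved in the Appendix. First, with probability tending to one,

$$|\xi_\lambda(x)|\le Cs(e^{-c|x|}+n^{-c})\qquad\text{for all }x. \tag{4.4}$$

Second, for each compact interval $I$ of positive length, in probability,

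$$s^{-1}\max_I|\xi_\lambda|\to\max_I\sqrt f,\qquad s^{-1}\min_I\xi_\lambda\to-\max_I\sqrt f. \tag{4.5}$$

Suppose that $b<1$, so that $\theta>1$. Let $x_0$ attain the maximum defining $\gamma$. Choose an interval $I\subset\{g=0\}$ containing $x_0$, so short that $\max_I\mathcal Lg<\theta\mathcal Lg(x_0)$. By (4.3) and (4.5),

$$\lambda^{-a}\min_I\hat g_\lambda\le\max_I\mathcal Lg-\theta\mathcal Lg(x_0)+o_P(1).$$

Thus $P(\hat g_\lambda\ge0)\to0$.

Suppose that $b>1$, so that $\theta<1$. With probability tending to one, $\max|X_j|+R_0\le C_1\log n$ for a constant $C_1$. Then $\hat g_\lambda(x)>0$ for $|x|\ge C_1\log n$. For $R\le|x|\le C_1\log n$ we have $K_\lambda*g(x)\ge c\lambda^a|x|^{-1-a}$, and this exceeds the bound (4.4) when $R$ is a sufficiently large constant and $n$ is large.

Now cover $[-R,R]$ by short intervals and apply (4.3) and (4.5). Uniformly on $[-R,R]$,

$$\lambda^{-a}\hat g_\lambda\ge\lambda^{-a}g+\mathcal Lg-(\theta/\gamma)\sqrt f-o_P(1).$$

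The continuous function $\mathcal Lg-(\theta/\gamma)\sqrt f$ is bounded below by a positive constant on a neighbourhood of $\{g=0\}\cap[-R,R]$. On the rest of $[-R,R]$, $\lambda^{-a}g\to\infty$ uniformly. Thus $P(\hat g_\lambda\ge0)\to1$. We have proved that $\hat\lambda/\lambda_n\to1$ in probability.

The bias at $\hat\lambda$ is $O_P(\lambda_n^a)$ in the uniform norm by (4.3). The same holds in $L_2$, because $1-e^{-|\lambda t|^a}\le|\lambda t|^a$. With probability tending to one, both norms of $\xi_{\hat\lambda}$ are at most those of $\xi_{\lambda_n/2}$. These are $O_P(\lambda_n^a)$, by (4.4) and by (1.2) with $V(\lambda)=O(\lambda^{-2\alpha-1})$.

For the last assertion fix $b$ so small that $(\theta/\gamma)\max\sqrt f>\|\mathcal Lg\|_\infty$. For all $\lambda\le b\lambda_n$,

$$\|\hat g_\lambda-g\|_\infty\ge\|\xi_{b\lambda_n}\|_\infty-(b\lambda_n)^a\|\mathcal Lg\|_\infty,$$

and by (4.5) this exceeds $c\lambda_n^a$ with probability tending to one. For $\lambda\ge b\lambda_n$, integrate $g-\hat g_\lambda$ against the density $g*K$. This gives

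$$\|\hat g_\lambda-g\|_\infty\ge\frac1{2\pi}\int e^{-|t|^a}\big\{(1-e^{-|b\lambda_nt|^a})|\phi_g(t)|^2-|D(t)/\phi_h(t)|\big\}dt\ge c\lambda_n^a-O_P(n^{-1/2}).$$

Since $n^{-1/2}=o(\lambda_n^a)$, the proof is complete. ••

The rate $(\log n/n)^{a/(2a+2\alpha+1)}$ is the minimax uniform rate for densities of smoothness $a$ (Lounici and Nickl, 2011). The rule supplies its logarithmic factor automatically. The exponent, however, is set by the kernel and does not improve when $g$ is smoother. For double-exponential errors the integrated squared error is $O_P\{(\log n/n)^{2a/(2a+5)}\}$. As $a\to2$ the exponent approaches the value $4/9$ found by Stefanski and Carroll (1990). At $a=2$ the kernel is normal and, as noted in Section 1.2, the estimator is never a density.

## APPENDIX

We prove (4.4) and (4.5). Estimates of this type are familiar; see Deheuvels and Mason (1992), whose Poissonization method we follow, and Bissantz et al. (2007).

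Write $k_\lambda(u)=\lambda^{-\alpha-1}\kappa_\lambda(u/\lambda)$. As $\lambda\to0$, $\kappa_\lambda\to q_\alpha K^{(\alpha)}$, and $\kappa_\lambda$ and its first two derivatives are bounded by $C(1+|y|)^{-1-a}$. The density $f$ is uniformly continuous and is at most $Ce^{-c|x|}$. Hence, uniformly in $x$,

$$\lambda^{2\alpha+1}Ek_\lambda^2(x-X)=\int\kappa_\lambda^2(y)f(x-\lambda y)dy=vf(x)+o(1). \tag{A.1}$$

Splitting the integral at $|\lambda y|=|x|/2$ shows that it is also at most $C(e^{-c|x|}+\lambda)$.

Apply Bernstein's inequality at each point of a grid of mesh $n^{-2}$ in $[-n,n]$. With probability tending to one, at all grid points,

$$|\xi_\lambda(x)|\le Cs\big[e^{-c|x|}+\lambda^{1/2}+\{\log n/(n\lambda)\}^{1/2}\big].$$

Between grid points $\xi_\lambda$ varies by at most $Cn^{-2}\lambda^{-\alpha-2}\le C/n$. For $|x|>n$, both $|\hat g_\lambda(x)|$ and $K_\lambda*g(x)$ are at most $C/n$, provided $\max|X_j|\le n/2$. Since $s\ge n^{-1/2}$ for large $n$, this proves (4.4). The same argument applied to $\kappa_\lambda'$ shows that $\sup_{|x|\le n}|\xi_\lambda'(x)|\le Cs/\lambda$ with probability tending to one.

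Let $F=\max_I\sqrt f$ and $0<\eta<1/2$. By (A.1) and Bernstein's inequality there is a $\delta>0$ such that

$$P\{|\xi_\lambda(x)|>s(F+\eta)\}\le2\lambda^{1+\delta}$$

for all $x\in I$ and all large $n$. Apply this on a grid of mesh $\eta\lambda$ and use the bound on $\xi_\lambda'$. As $\eta$ is arbitrary, we obtain $\max_I|\xi_\lambda|\le s\{F+o_P(1)\}$.

It remains to bound $\min_I\xi_\lambda$ from above when $F>0$. Take a subinterval of $I$ on which $f\ge(1-\eta)F^2$. For a large constant $L$, choose in it at least $c/\lambda$ points $x_i$ spaced $3L\lambda$ apart. Write $\xi_\lambda=\xi^{(1)}+\xi^{(2)}$, according to the parts of $\kappa_\lambda$ inside and outside $[-L,L]$. If $L$ is large enough, Bernstein's inequality gives $\max_i|\xi^{(2)}(x_i)|\le\eta s$ with probability tending to one.

Now replace the sample size by a Poisson variable with mean $n$, keeping the same centring and normalization. The $\xi^{(1)}(x_i)$ become independent. For large $L$ and $n$, their variances are at least $(1-\eta)^2vF^2/(n\lambda^{2\alpha+1})$. Each $n\lambda^{\alpha+1}\xi^{(1)}(x_i)$ is a centred compound Poisson variable with bounded jumps. Its cumulant generating function at $\tau$ is therefore $\frac12\tau^2\{1+O(\tau)\}$ times its variance.

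For deviations of $\xi^{(1)}(x_i)$ of order $s$, the relevant $\tau$ has order $\{\log n/(n\lambda)\}^{1/2}$, which tends to zero. The Gärtner–Ellis lower bound thus gives

$$P\{\xi^{(1)}(x_i)\le-(1-2\eta)sF\}\ge\lambda^{1-\eta}$$

for large $n$, uniformly in $i$. The probability that none of these events occurs is at most $\exp(-c\lambda^{-\eta})$. Conditioning on the Poisson sample size being $n$ multiplies this bound by at most $C\sqrt n$, so it still tends to zero. Since $\eta$ is arbitrary, $\min_I\xi_\lambda\le-s\{F-o_P(1)\}$, and (4.5) follows. ••
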